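# THE COST OF EXPOSING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active set, barrier, and smooth penalty methods replace an inequality constrained problem by a sequence of smooth problems. This paper determines how many smooth problems are needed to identify an optimal face when a strictly convex quadratic is minimized over a polyhedron. The Hessian is available only through subproblems. Each subproblem minimizes, exactly, the sum of the quadratic and an arbitrary convex $C^2$ function subject to linear equations.

For a given problem, let $m$ be the dimension of the face exposed by the negative gradient at the solution, minus the dimension of the smallest face that contains the solution. Then $m+1$ linear systems suffice for all nearby problems. The main result shows that, in the worst case over any neighborhood of the given problem, a deterministic method needs at least $m-1$ subproblems, and a randomized method that succeeds with probability $2/3$ needs at least $m/2-1$. These bounds require no linear independence assumptions and hold for Hessians arbitrarily close to the identity. They concern exact identification, not computation to a fixed accuracy.

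## 1 Introduction

Most algorithms for the quadratic programming problem

$$\min\{q(x) : x\in\Omega\},\qquad q(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is a nonempty polyhedron and $A$ is symmetric and positive definite, work by solving problems without inequality constraints. A classical active set method minimizes $q$ on the affine hull of a face and then adds or drops one constraint. Gradient projection and barrier methods were designed to do better, by deciding the status of many constraints at once. We show that, in the worst case, no deterministic method built from smooth subproblems improves on the rate of one constraint per subproblem, and that randomization gains at most a factor of two.

Our starting point is the identification theory of Burke and Moré [6]. Two faces of $\Omega$ are attached to the solution $x(q)$ of (1.1): the smallest face $F(q)$ that contains $x(q)$, and the face $E(q)$ exposed by the negative gradient at $x(q)$. We call

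$$\deg(q)=\dim E(q)-\dim F(q) \tag{1.2}$$

the *degree of degeneracy*. It vanishes exactly when the solution is nondegenerate. For bound constraints it is the number of active bounds with a zero multiplier.

Burke and Moré proved that a feasible sequence converging to $x(q)$ eventually lies in $E(q)$ if and only if its projected gradients tend to zero. Further identification results for degenerate problems are due to Facchinei, Fischer, and Kanzow [12], Oberlin and Wright [16], Drusvyatskiy and Lewis [11], Fadili, Malick, and Peyré [13], and Díaz, Izquierdo Lehmann, Lu, and Yang [10]. These results give conditions under which identification takes place. Our aim is to find the amount of work that any method must spend on it.

We say that a face $G$ is *optimal* if $F(q)\subset G\subset E(q)$. These are precisely the faces for which $x(q)$ minimizes $q$ on the affine hull of $G$. A method is given $\Omega$ and $b$ and must name an optimal face. It learns about $A$ by posing subproblems

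$$\min\{q(u)+\psi(u): u\in D\}, \tag{1.3}$$

where $D$ is a relatively open convex set and $\psi$ is convex and twice continuously differentiable on $D$. Each subproblem must have a solution $u$, and the method receives $u$ and $Au$ exactly. All other computation is free. Thus a gradient evaluation, a minimization on the affine hull of a face, and the exact computation of a point on a central path have the same unit cost.

The main result appears in Section 5. Let $\mathcal Q$ be any open set of problems that contains a problem $q^*$ with $\deg(q^*)=m$. We prove that every randomized method for $\mathcal Q$ that uses $k$ subproblems satisfies

$$\inf_{q\in\mathcal Q}\ \Pr\{\text{the method names an optimal face for } q\}\ \le\ 2^{-m}\sum_{l=0}^{k+1}\binom ml . \tag{1.4}$$

Hence a method that is always correct needs $k\ge m-1$, and a method that is correct with probability $2/3$ needs $k\ge m/2-1$. Since $m+1$ linear systems suffice when $\mathcal Q$ is a small neighborhood of $q^*$, the local deterministic complexity of identification differs from $\deg(q^*)$ by at most one.

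The closest precedent that we know is the result of Bertsekas [3] that, apart from trivial cases, an exact penalty function cannot be differentiable. That result concerns a single subproblem, while (1.4) concerns any adaptive sequence of subproblems followed by any computation.

Our model is in the tradition of the lower bounds for matrix-vector products; see Nemirovsky [15], Braverman, Hazan, Simchowitz, and Woodworth [4], Dereziński, Epperly, and Meyer [9], and Shamir [18]. Those bounds do not apply here, because one subproblem (1.3) solves $Ax=b$. Exponential bounds are known for restricted classes of active set and path-following methods [1, 2, 8], but they depend on the paths that these methods may take. Schurr and Szabó [17] bound all deterministic methods in an abstract setting, where only signs are observed and the instances need not come from quadratic programs.

The proof of (1.4) removes the degeneracy of $q^*$ one dimension at a time, by random perturbations of rapidly decreasing size. Section 2 describes these perturbations in terms of the faces of $\Omega$. Section 3 defines the class of methods and proves the upper bound. Section 4 contains a continuity result for adaptive observations. We use it in Section 5 to show that a small perturbation is invisible in the answers that do not yet determine it, and that with probability at least $1/2$ it costs the method one more subproblem. Section 6 gives consequences for algorithms and states the limits of the result.

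## 2 Face Geometry

This section describes the problems whose faces $F(q)$ and $E(q)$ are prescribed, and the ways in which the gap between these faces can be reduced by one dimension.

We identify $q$ with the pair $(A,b)$ and set $y(q)=b-Ax(q)$. The normal cone of $\Omega$ at $x$ is denoted by $N(x)$. For a face $G$, we write $N(G)$ for the normal cone at the points of the relative interior $\operatorname{ri}G$, and $L(G)$ for the subspace parallel to $\operatorname{aff}G$. Since $\Omega$ is polyhedral, $N(G)$ spans $L(G)^\perp$. A vector $y$ *exposes* the face on which $\langle y,\cdot\rangle$ attains its maximum over $\Omega$.

We need two known results. The first is due to Burke [5]. They appear as Theorems 2.4 and 3.4 in the preprint version of [6].

**Theorem 2.1** *Let $\Omega$ be a polyhedron.*

1. *A vector $y$ exposes the face $G$ if and only if $y\in\operatorname{ri}N(G)$.*
2. *If $x_k\in\Omega$ and $y_k\in N(x_k)$ converge to $x^*$ and $y^*$, then $x_k$ lies in the face exposed by $y^*$ for all large $k$.*

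Let $F\subset E$ be faces. The first statement shows that $F(q)=F$ and $E(q)=E$ if and only if

$$b=Ax+y,\qquad x\in\operatorname{ri}F,\quad y\in\operatorname{ri}N(E), \tag{2.1}$$

and in this case $x=x(q)$ and $y=y(q)$. The pairs $(x,y)$ in (2.1) form an open subset of an affine space parallel to

$$Z=L(F)\times L(E)^\perp .$$

**Lemma 2.2** *Let $F\subset E$ be faces with $d=\dim E-\dim F\ge1$. For $1\le i\le 2d$ there are faces $F\subset F_i\subset E_i\subset E$ with $\dim E_i-\dim F_i=d-1$, and vectors $h_i\in\mathbb R^n\times\mathbb R^n$, with the following properties.*

1. *The subspace $Z_i=L(F_i)\times L(E_i)^\perp$ equals $Z+\mathbb Rh_i$, and the $h_i$ form a basis of $\bar Z=L(E)\times L(F)^\perp$ modulo $Z$.*
2. *If $(x,y)\in\operatorname{ri}F\times\operatorname{ri}N(E)$, then $(x,y)+sh_i\in\operatorname{ri}F_i\times\operatorname{ri}N(E_i)$ for all small $s>0$, locally uniformly in $(x,y)$.*
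3. *Any face $G$ satisfies $F_i\subset G\subset E_i$ for at most $d$ indices $i$.*

*Moreover, $F_i\ne F$ for $i\le d$.*

**Proof.** Choose $x_0\in\operatorname{ri}F$. The tangent cone of $E$ at $x_0$, taken modulo $L(F)$, is a pointed polyhedral cone with nonempty interior in the $d$-dimensional space $L(E)/L(F)$. Its faces correspond to the faces of $\Omega$ between $F$ and $E$. Its extreme rays span this space, and its facet normals span the dual space.

Select $d$ linearly independent extreme rays, and let $F_1,\dots,F_d$ be the corresponding faces. For $i\le d$ set $E_i=E$ and $h_i=(r_i,0)$, where $r_i=x_i-x_0$ for some $x_i\in\operatorname{ri}F_i$. Select also $d$ facets with linearly independent normals, and let $E_{d+1},\dots,E_{2d}$ be the corresponding faces. For $i>d$ set $F_i=F$ and $h_i=(0,c_i)$, where $c_i\in\operatorname{ri}N(E_i)$. The $r_i$ are a basis of $L(E)$ modulo $L(F)$, and the $c_i$ are a basis of $L(F)^\perp$ modulo $L(E)^\perp$. This gives the first property.

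For small $s>0$ the point $x'=(x-sx_0)/(1-s)$ lies in $F$, so $x+sr_i=(1-s)x'+sx_i$ lies in $\operatorname{ri}F_i$. Since $N(E)\subset N(E_i)$, we also have $y+sc_i\in\operatorname{ri}N(E_i)$. This gives the second property.

For the third property we may assume that $F\subset G\subset E$. If $i\le d$ and $F_i\subset G$, then $r_i\in L(G)$, which can happen for at most $\dim G-\dim F$ indices. If $i>d$ and $G\subset E_i$, then $c_i\in L(G)^\perp$, which can happen for at most $\dim E-\dim G$ indices. ∎

We fix one such choice of $F_i$, $E_i$, and $h_i$ for every pair $F\subset E$ with $F\ne E$.

The changes in $b$ that preserve (2.1) for a fixed $A$ are orthogonal to the subspace

$$U=\{u\in L(E): Au\perp L(F)\}=\{Ar+c:(r,c)\in Z\}^\perp. \tag{2.2}$$

Since $A$ is positive definite, $U$ is a complement of $L(F)$ in $L(E)$. Thus $U$ has dimension $d$ and depends smoothly on $A$. We write $U_i$ for the subspace (2.2) of the pair $(F_i,E_i)$; it is a hyperplane in $U$. The next result shows that these hyperplanes are usually in general position.

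**Lemma 2.3** *For almost every symmetric positive definite $A$, each nonzero $u\in U$ belongs to fewer than $d$ of the subspaces $U_i$.*

**Proof.** Choose $d$ indices, of which $l$ are at most $d$. Let $X$ be the span of $L(F)$ and the chosen $r_i$, and let $X'$ consist of the vectors in $L(E)$ orthogonal to the chosen $c_i$. Both subspaces have dimension $\dim F+l$. A vector $u$ in all the chosen $U_i$ satisfies $u\in X'$ and $Au\perp X$. It therefore suffices to show that the pairing $\langle v,Av'\rangle$ on $X\times X'$ is nondegenerate for almost every $A$.

The determinant of this pairing is a polynomial in $A$, so we need only one symmetric matrix at which it does not vanish. Extend a basis of $X\cap X'$ to bases $\{v_j\}$ of $X$ and $\{v_j'\}$ of $X'$, with $v_j=v_j'$ on the common part. The distinct vectors in these two bases are linearly independent. Hence there is a symmetric bilinear form with the value one on each pair $\{v_j,v_j'\}$ and the value zero on all other pairs of these vectors. For this form the matrix of the pairing is the identity. ∎

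## 3 Smooth Subproblems

We now make the class of methods precise and establish the upper bound.

**Definition.** A *smooth subproblem* is a problem (1.3) in which $D\subset\mathbb R^n$ is convex and open relative to $\operatorname{aff}D$, and $\psi:D\to\mathbb R$ is convex and twice continuously differentiable. If it has a solution $u$, then its *answer* is $(u,Au)$.

The solution is unique because $q$ is strictly convex. The set $D$ need not be related to $\Omega$, and it may be a single point.

**Definition.** Let $\mathcal Q$ be an open set of pairs $(A,b)$ with $A$ symmetric and positive definite. A *method for $\mathcal Q$ with $k$ subproblems* draws a random seed, receives $b$, poses $k$ smooth subproblems in succession, and names a face of $\Omega$. Each choice is a function of the seed, of $b$, and of the earlier answers. For every seed and every $q\in\mathcal Q$, the subproblems posed must have solutions. The answers and the named face must be jointly measurable functions of the seed and $q$, with the Borel sets on $\mathcal Q$. The method is *deterministic* if it does not use the seed.

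A method may depend on $\Omega$ and $\mathcal Q$ in any way. In particular, it may know $A$ to any prescribed finite accuracy.

Let $u$ solve (1.3), and let the columns of $Y$ be a basis for the subspace parallel to $\operatorname{aff}D$. If $B$ is the Hessian of $\zeta\mapsto\psi(u+Y\zeta)$ at the origin, define the symmetric matrix

$$K=Y\,(Y^TAY+B)^{-1}\,Y^T, \tag{3.1}$$

with $K=0$ if $D$ is a point.

**Lemma 3.1** *Fix $b$, $D$, and $\psi$, and let $u$ solve* (1.3) *for the matrix $A$. Let $A'$ denote another symmetric positive definite matrix.*

1. *For $A'$ near $A$ there is a solution $u(A')$. It is continuously differentiable in $A'$, and its derivative at $A$ in the direction $\Delta$ is $-K\Delta u$.*
2. *If $A'u=Au$, then $u$ is also the solution for $A'$. The derivative of $K$ in a direction $\Delta$ with $\Delta u=0$ is $-K\Delta K$.*
3. *If $u'$ is the solution for $A'$, then, with $A$ fixed, the answer $(u',A'u')$ and the vector $(A'-A)u'$ determine each other.*

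**Proof.** A point of $D$ solves (1.3) if and only if the gradient of $q+\psi$ along $D$ vanishes there. The implicit function theorem gives the first statement.

The optimality condition involves $A$ only through $Au$. Thus $u$ and $B$ do not change when $A'u=Au$, and differentiating (3.1) gives the second statement.

The answer clearly determines $w=A'u'-Au'$. Conversely, $u'$ is the unique minimizer of $q+\psi+\langle w,\cdot\rangle$ on $D$, and $A'u'=Au'+w$. ∎

We also need a familiar fact from the theory of symmetric secant updates.

**Lemma 3.2** *If $V$ is a subspace and $u\notin V$, then $\{\Delta u:\Delta=\Delta^T,\ \Delta V=0\}=V^\perp$.*

**Proof.** Symmetry shows that $\Delta u\perp V$. Given $w\perp V$, choose $p\perp V$ with $\langle p,u\rangle=1$, and take $\Delta=wp^T+pw^T-\langle w,u\rangle pp^T$. ∎

The upper bound comes from the standard elimination of the nondegenerate variables.

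**Theorem 3.3** *Let $F\subset E$ be faces with $d=\dim E-\dim F$. There is a deterministic method with $d+1$ subproblems, each with $\psi=0$ and $D$ affine, that computes $x(q)$ and an optimal face whenever*

$$x(q)\in E,\qquad y(q)\perp L(F). \tag{3.2}$$

*If $F=F(q^*)$ and $E=E(q^*)$, then* (3.2) *holds for all $q$ near $q^*$.*

**Proof.** Let $r_0=0$, and let $r_1,\dots,r_d$ be a basis of $L(E)$ modulo $L(F)$. Let $u_i$ minimize $q$ on $r_i+\operatorname{aff}F$. The affine set

$$M=\{u\in\operatorname{aff}E: Au-b\perp L(F)\}$$

has dimension $d$ and contains the affinely independent points $u_0,\dots,u_d$. Hence the answers determine $M$ and the restriction of $q$ to $M$. By (3.2), $x(q)\in M$. The method obtains $x(q)$ by minimizing this known quadratic on $M\cap\Omega$, and it names the smallest face that contains $x(q)$. If $M\cap\Omega$ is empty, then (3.2) fails and the method names $\Omega$.

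The solution $x(q)$ is continuous in $q$, so Theorem 2.1 shows that $x(q)\in E(q^*)$ for $q$ near $q^*$. Moreover, $N(x)\subset N(x(q^*))$ for all $x\in\Omega$ near $x(q^*)$, and this cone is orthogonal to $L(F(q^*))$. ∎

## 4 Adaptive Observations

A small smooth perturbation of a submersion changes the image of a density by a small amount in total variation; see Davydov, Lifshits, and Smorodina [7] for results of this type. We need a version in which each map is chosen after the values of the previous maps have been seen. The choice may be discontinuous, so the combined map need not be smooth.

Let $W$ be an open set of points $(\xi,s)\in\mathbb R^p\times\mathbb R$, and let $\mathcal O=\{\xi:(\xi,0)\in W\}$. Let $a_1,\dots,a_l$ be arbitrary functions on $W$, which we call *observations*.

**Definition.** A point $\xi\in\mathcal O$ is *regular* if there are $C^1$ maps $f_1,\dots,f_l$ from a neighborhood of $(\xi,0)$ into Euclidean spaces, possibly of dimension zero, with the following properties.

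1. The derivative of $(f_1,\dots,f_l)$ with respect to $\xi$ is onto at $(\xi,0)$.
2. For each $j$, consider the points of the neighborhood at which $a_1,\dots,a_{j-1}$ have the same values as at $(\xi,0)$. Two such points have the same value of $a_j$ if and only if they have the same value of $f_j$.

The maps $f_j$ may depend on $\xi$. Near a regular point, the points of $W$ with the same observations as $(\xi,0)$ form a level set of $(f_1,\dots,f_l)$, and hence a $C^1$ manifold. We call this manifold the *sheet* through $\xi$. Its intersection with $s=0$ is also a manifold, the *leaf* through $\xi$.

A set $H'\subset W$ *covers* a regular point $\xi$ if, in some neighborhood of $(\xi,0)$, it contains almost every point of the sheet with $s>0$.

**Lemma 4.1** *Let $H\subset\mathcal O$ be a Borel set of regular points, and let $H'\subset W$ be a Borel set. Assume that, near each $\xi\in H$, the points of $H$ in the leaf through $\xi$ that are not covered by $H'$ form a null subset of that leaf. Then*

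$$\liminf_{\epsilon\to0^+}\ \frac1\epsilon\int_0^\epsilon\!\!\int_{\mathcal O}\rho(\xi)\,1_{H'}(\xi,s)\,d\xi\,ds\ \ge\ \int_H\rho(\xi)\,d\xi \tag{4.1}$$

*for every integrable $\rho\ge0$.*

**Proof.** Both sides of (4.1) change by at most the $L^1$ norm of a change in $\rho$, so we may assume that $\rho$ is continuous with compact support. We prove the more general inequality in which $\rho(\xi,s)\ge0$ is continuous with compact support in $W$, and $\rho(\xi,0)$ appears on the right. The proof is by induction on $l$.

If $l=0$, sheets are open in $W$ and leaves are open in $\mathcal O$. The covered points form an open set that contains almost all of $H$. If $C$ is a compact subset of this open set, then $H'$ contains almost all of $C\times(0,\epsilon)$ for small $\epsilon$. Thus the left side is at least $\int_C\rho(\xi,0)\,d\xi$, and the result follows by taking the supremum over $C$.

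Now let $l\ge1$. For each $\xi\in H$, the inverse function theorem gives a neighborhood of $(\xi,0)$ with $C^1$ coordinates $(\alpha,\zeta,s)$ in which $\alpha=f_1$. In this neighborhood the level sets of $a_1$ are the slices on which $\alpha$ is constant.

Given a compact $C\subset H$, choose finitely many continuous functions $\chi_\nu\ge0$, each with compact support in one of these neighborhoods, whose sum is at most one and equals one on $C\times\{0\}$. If the inequality holds for each $\chi_\nu\rho$, then the left side for $\rho$ is at least $\int_C\rho(\xi,0)\,d\xi$, and we can again take the supremum over $C$. We may therefore assume that $\rho$ is supported in one coordinate neighborhood.

Change to the coordinates $(\alpha,\zeta,s)$, and absorb the continuous Jacobian into $\rho$. Fix $\alpha$, and consider the observations $a_2,\dots,a_l$ on the corresponding slice. Let $\xi'\in H$ lie in this slice, and let $f_1',\dots,f_l'$ be its maps. The slice agrees near $(\xi',0)$ with a level set of $f_1'$, so the $\zeta$ directions form the kernel of the derivative of $f_1'$ with respect to $\xi$. Hence the derivative of $(f_2',\dots,f_l')$ with respect to $\zeta$ is onto. It follows that $\xi'$ is regular in the slice, with the same sheet and leaf as before.

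The induction hypothesis now gives the inequality on every slice. Integrating over $\alpha$ and applying Fatou's lemma completes the proof. ∎

## 5 Hiding Constraints

In this section we prove the lower bound. Fix an open set $\mathcal Q$ and a method for $\mathcal Q$ with $k$ subproblems.

In view of (2.1), we describe a problem by a triple $\xi=(A,x,y)$, with $b=Ax+y$. For faces $F\subset E$, let

$$\mathcal O(F,E)=\{(A,x,y): x\in\operatorname{ri}F,\ y\in\operatorname{ri}N(E),\ (A,Ax+y)\in\mathcal Q\}.$$

These sets are disjoint. Each is an open subset of an affine space and carries the Lebesgue measure of that space.

Run the method on a triple in $\mathcal O(F,E)$. Let $u_j$ be the solution of the $j$-th subproblem, and set

$$V_0=\{0\},\qquad V_j=\operatorname{span}\{u_1,\dots,u_j\}.$$

By Lemma 3.1, another problem in $\mathcal Q$ with the same $b$ yields the same first $j$ answers, for the same seed, if and only if its Hessian agrees with $A$ on $V_j$. We measure the progress of the method by the position of $V_j$ relative to $x$ and the subspace $U$ of (2.2).

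**Definition.** For $0\le j\le k$, condition $C_j$ holds if

$$\alpha x+u\in V_j,\quad \alpha\in\mathbb R,\quad u\in U\quad\Longrightarrow\quad\alpha=0,\quad u=0. \tag{5.1}$$

Condition $C_{-1}$ always holds. Condition $C_{k+1}$ holds if $C_k$ holds and the named face is not optimal.

Each of these conditions implies the preceding ones. Our goal is a distribution of problems for which $C_{k+1}$ is likely.

For the next two lemmas, fix the seed, a pair $F\subset E$ with $d=\dim E-\dim F\ge1$, and an index $j$ with $0\le j\le k$. We write $\xi+sh_i$ for the triple obtained by adding $sh_i$ to $(x,y)$. For each $i$ we use the terminology of Section 4 as follows. The set $W$ consists of the pairs $(\xi,s)\in\mathcal O(F,E)\times\mathbb R$ for which $\xi+sh_i$ describes a problem in $\mathcal Q$. The observations are the vector $b$ and the first $j$ answers for that problem. Since $h_i\notin Z$, we may identify $(\xi,s)$ with $\xi+sh_i$.

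**Lemma 5.1** *If $C_j$ holds at $\xi\in\mathcal O(F,E)$, then $\xi$ is regular, and the tangent space of its sheet is*

$$\{(\Delta,r,c):\ \Delta=\Delta^T,\ (r,c)\in Z_i,\ \ \Delta V_j=0,\ \ \Delta x+Ar+c=0\}. \tag{5.2}$$

*The tangent space of its leaf is given by* (5.2) *with $Z$ in place of $Z_i$.*

**Proof.** Let $\xi'=(A',x',y')$ be a nearby triple. For the observation $b$ we use the map $f_0(\xi')=A'x'+y'$. Now consider the $l$-th answer, where $1\le l\le j$. If the earlier observations at $\xi'$ agree with those at $\xi$, then the $l$-th subproblem is the same and $A'$ agrees with $A$ on $V_{l-1}$.

If $u_l\in V_{l-1}$, then Lemma 3.1 shows that the answer is also the same, and we let $f_l$ take values in a space of dimension zero. Otherwise, define

$$f_l(\xi')=P_{l-1}(A'-A)\,u_l(A')\in V_{l-1}^\perp,$$

where $P_{l-1}$ is the orthogonal projection onto $V_{l-1}^\perp$, and $u_l(A')$ is given by Lemma 3.1 with $b$, $D$, and $\psi$ frozen at their values for $\xi$. When the earlier observations agree, $(A'-A)u_l(A')$ is already orthogonal to $V_{l-1}$. The third part of Lemma 3.1 then shows that $f_l$ and the $l$-th answer determine each other.

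The derivative of $f_l$ at $\xi$ is $P_{l-1}\Delta u_l$, which equals $\Delta u_l$ when $\Delta V_{l-1}=0$. Lemma 3.2 and induction show that the derivative of $(f_1,\dots,f_j)$ is onto and that its kernel is defined by $\Delta V_j=0$.

The derivative of $f_0$ is $\Delta x+Ar+c$. Condition $C_j$ gives $x\notin V_j$ and $U\cap V_j=\{0\}$. By Lemma 3.2 and (2.2), the values of this derivative for $\Delta V_j=0$ and $(r,c)\in Z$ fill $V_j^\perp+U^\perp=\mathbb R^n$. Thus the derivative of $(f_0,\dots,f_j)$ with respect to $\xi$ is onto, and the tangent spaces are as stated. ∎

The difficult case arises when the next subproblem captures the solution, in the sense that $x\in V_{j+1}$. This happens, for example, when the method minimizes $q$ on the affine hull of an optimal face. A perturbation then moves both $x$ and $V_{j+1}$. We must show that, for at least half of the perturbations, they move apart.

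**Lemma 5.2** *Let $j<k$, and let $X$ be the set of $\xi\in\mathcal O(F,E)$ at which $C_j$ holds and $x\in V_{j+1}$. There is a Borel assignment of a set $I(\xi)$ of at least $d$ indices to each $\xi\in X$ with the following property. For each $i$, the set of triples in $\mathcal O(F_i,E_i)$ that satisfy $C_{j+1}$ covers every $\xi\in X$ with $i\in I(\xi)$, apart from a null subset of each leaf.*

**Proof.** Let $\xi\in X$, and write $V=V_{j+1}$. Since $x\notin V_j$, we have $V=V_j+\mathbb Rx$, and thus $C_j$ implies that $U\cap V=\{0\}$. Let $K$ be the matrix (3.1) of subproblem $j+1$. For $z=(r,c)$ define

$$w(z)=Ar+c,\qquad t(z)=r-Kw(z),\qquad \beta(z)=\langle w(z),t(z)\rangle,$$

and set

$$S=\{z:w(z)\perp V\},\qquad I(\xi)=\{i: t(Z_i\cap S)\not\subset V\}.$$

This assignment is Borel. Indeed, Lemmas 3.1 and 3.2 express $Kw$, for $w\perp V_j$, as a directional derivative of the Borel function $u_{j+1}$ along a direction that preserves $b$ and the first $j$ answers.

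The first step is to show that $I(\xi)$ has at least $d$ elements. Since $w(Z)+V^\perp=U^\perp+V^\perp=\mathbb R^n$, there is a vector $\tilde h_i\in(h_i+Z)\cap S$ for each $i$. By Lemma 2.2,

$$\bar Z\cap S=(Z\cap S)+\operatorname{span}\{\tilde h_1,\dots,\tilde h_{2d}\}.$$

If $t(Z\cap S)\not\subset V$, then $I(\xi)$ contains every index. Otherwise, the vectors $t(\tilde h_i)$ with $i\in I(\xi)$ span $t(\bar Z\cap S)$ modulo $V$. For $u\in U$ the pair $(u,-Au)$ belongs to $\bar Z\cap S$, and $t(u,-Au)=u$. Hence this span has dimension at least $\dim U=d$ modulo $V$, as required.

The second step is to show that $\xi$ is covered if

$$\beta(z)\ne0\quad\text{for some } z\in Z_i\cap S. \tag{5.3}$$

Subproblem $j+1$ is the same at all points $\xi'=(A',x',y')$ of the sheet through $\xi$. Near $\xi$ the subspaces $V(A')=V_j+\mathbb Ru_{j+1}(A')$ and $U_i(A')$ meet only at the origin. Thus the orthogonal projection $\Pi(A')$ onto $[V(A')+U_i(A')]^\perp$ is continuously differentiable. By Lemma 2.2, a nearby point of the sheet with $s>0$ lies in $\mathcal O(F_i,E_i)$, and it satisfies $C_{j+1}$ whenever

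$$g(\xi')=\Pi(A')x'$$

is not zero. Write $x=\alpha u_{j+1}+v$ with $v\in V_j$. Then

$$g(\xi')=\Pi(A')\,[\,x'-\alpha u_{j+1}(A')-v\,],$$

and the expression in brackets vanishes at $\xi$.

Take $z=(r,c)$ from (5.3). Lemma 3.2 gives a symmetric $\Delta$ with $\Delta V_j=0$ and $\Delta x=-w(z)$. By (5.2), the direction $(\Delta,r,c)$ is tangent to the sheet. The derivative of $g$ in this direction is

$$\Pi(A)\,[\,r+\alpha K\Delta u_{j+1}]=\Pi(A)\,[\,r+K\Delta x\,]=\Pi(A)\,t(z).$$

The vector $w(z)$ is orthogonal to $V$ because $z\in S$, and to $U_i$ because $z\in Z_i$. Its inner product with this derivative is therefore $\beta(z)\ne0$. Hence the zeros of $g$ near $\xi$ lie in a $C^1$ hypersurface of the sheet, and $\xi$ is covered.

The last step is to show that the set $X_i$ of points $\xi\in X$ with $i\in I(\xi)$ at which (5.3) fails is null in each leaf. On a leaf, the pair $(x,y)$ ranges in an affine space parallel to $\{z\in Z:w(z)\perp V_j\}$. Lemmas 3.2 and 5.1 show that, near a point of $X$, the projection from the leaf to this affine space is a submersion. By Fubini's theorem it suffices to prove that $X_i$ is null in each fiber of this projection.

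Consider the fiber through a point of $X_i$. Along this fiber $x$ and $y$ are fixed, and $A$ varies freely in the directions $\Delta$ with $\Delta V=0$. By Lemma 3.1, answer $j+1$ is constant on the fiber, and hence so are $V$ and $S$. For a fixed $z=(r,c)$, the quantity $\beta(z)=\langle w,r\rangle-\langle w,Kw\rangle$ is a smooth function on the fiber. The derivatives of $w$ and $K$ in the direction $\Delta$ are $\Delta r$ and $-K\Delta K$. Since $K$ is symmetric, the derivative of $\beta(z)$ is

$$\langle r,\Delta r\rangle-2\langle Kw,\Delta r\rangle+\langle Kw,\Delta Kw\rangle=\langle t(z),\Delta\,t(z)\rangle. \tag{5.4}$$

Fix a basis of $Z_i\cap S$. At each point of $X_i$ in the fiber, some basis vector $z$ satisfies $t(z)\notin V$ and $\beta(z)=0$. If $p$ is the projection of $t(z)$ onto $V^\perp$, then (5.4) is positive for $\Delta=pp^T$. Thus the part of $X_i$ in the fiber lies in a finite union of sets on which a smooth function vanishes while its derivative does not. Such sets are null. ∎

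We now construct the distributions. A *distribution of degree $d$* is a convex combination of absolutely continuous probability measures on the sets $\mathcal O(F,E)$ with $\dim E-\dim F=d$. For such a distribution $\mu$, let $p_j(\mu)$ be the probability of $C_j$ when $\xi$ is drawn from $\mu$ independently of the seed.

If $d\ge1$ and $\epsilon>0$, we define $\mu^\epsilon$ as follows. Draw $\xi$ from $\mu$, an index $i$ uniformly from $\{1,\dots,2d\}$, and $s$ uniformly from $(0,\epsilon)$, all independently. Then $\mu^\epsilon$ is the distribution of $\xi+sh_i$, conditioned on the event that this triple lies in $\mathcal O(F_i,E_i)$. Lemma 2.2 shows that this event has positive probability and that $\mu^\epsilon$ is a distribution of degree $d-1$.

**Theorem 5.3** *If $\mu$ is a distribution of degree $d\ge1$, then*

$$\liminf_{\epsilon\to0^+}p_{j+1}(\mu^\epsilon)\ \ge\ \tfrac12\,[\,p_j(\mu)+p_{j+1}(\mu)\,],\qquad -1\le j\le k. \tag{5.5}$$

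**Proof.** We bound the unconditioned probability that $\xi+sh_i$ lies in the set $H_i'$ of triples in $\mathcal O(F_i,E_i)$ that satisfy $C_{j+1}$. Conditioning can only increase this probability. By Fatou's lemma we may fix the seed and assume that $\mu$ has a density on a single set $\mathcal O(F,E)$. For $j\ge0$ we use the observations of Lemma 5.1, and for $j=-1$ we use no observations. In both cases every point that satisfies $C_j$ is regular.

To each such point $\xi$ we assign a set $I(\xi)$ of indices for which $H_i'$ covers $\xi$, subject to the exceptions in Lemma 5.2. Two remarks apply throughout. Nearby points of the sheet with $s>0$ lie in $\mathcal O(F_i,E_i)$, by Lemma 2.2. Also, if $j<k$, Lemma 3.1 shows that $V_{j+1}$ has constant dimension and varies continuously along the sheet.

Assume first that $C_{j+1}$ holds at $\xi$. Linear independence persists under small perturbations, and $U_i\subset U$. If $j=k$, the named face is constant on the sheet, and a face that is not between $F$ and $E$ is not between $F_i$ and $E_i$. Hence we can let $I(\xi)$ consist of all $2d$ indices.

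Assume next that $C_{j+1}$ fails and $j=k$. If $G$ is the named face, let $I(\xi)$ consist of the indices for which $F_i\subset G\subset E_i$ fails. By Lemma 2.2 there are at least $d$ of them.

Finally, assume that $C_{j+1}$ fails and $j<k$. The pairs $(\alpha,u)\in\mathbb R\times U$ with $\alpha x+u\in V_{j+1}$ then form a line. For $j\ge0$ this follows from $C_j$, and for $j=-1$ it follows from $u=-\alpha x$. Let $(\alpha,u)$ span this line. There are three possibilities.

1. If $u\ne0$, let $I(\xi)=\{i:u\notin U_i\}$. For these indices, (5.1) holds at $\xi$ with $U_i$ and $V_{j+1}$ in place of $U$ and $V_j$, and it persists at nearby points of the sheet. By Lemma 2.3 there are more than $d$ such indices for almost every $\xi$.
2. If $u=0$ and $j=-1$, then $x=0$, and we let $I(\xi)=\{1,\dots,d\}$. For these indices, every $x'\in\operatorname{ri}F_i$ is a nonzero vector of $L(F_i)$, because $0\in F$ and $F\ne F_i$. Since $L(F_i)\cap U_i=\{0\}$, condition $C_0$ holds throughout $\mathcal O(F_i,E_i)$.
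3. If $u=0$ and $j\ge0$, then $x\in V_{j+1}$, and we take $I(\xi)$ from Lemma 5.2.

Let $H_i$ be the Borel set of points $\xi$ that satisfy $C_j$ and have $i\in I(\xi)$. Lemma 4.1 applies to $H_i$ and $H_i'$. Averaging over $i$, we find that the left side of (5.5) is at least

$$\frac1{2d}\sum_{i=1}^{2d}\mu(H_i)\ \ge\ p_{j+1}(\mu)+\tfrac12\,[\,p_j(\mu)-p_{j+1}(\mu)\,].$$

This is the desired inequality. ∎

Inequality (5.5) is the recurrence for the tails of the binomial distribution. Iterating it gives the main result. The passage from a random problem to a single problem is the usual averaging argument of Yao [19].

**Theorem 5.4** *Let $\Omega$ be a nonempty polyhedron, and let $\mathcal Q$ be an open set of strictly convex problems* (1.1) *that contains a problem $q^*$ with $\deg(q^*)=m$. For every method for $\mathcal Q$ with $k$ smooth subproblems and every $\eta>0$, there is a nondegenerate $q\in\mathcal Q$ for which the method names an optimal face with probability at most*

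$$2^{-m}\sum_{l=0}^{k+1}\binom ml+\eta. \tag{5.6}$$

**Proof.** Let $\pi_l(j)$ be the probability of more than $j$ heads in $l$ tosses of a fair coin. Then

$$\pi_l(-1)=1,\qquad \pi_0(j)=0\ \ (j\ge0),\qquad\pi_{l+1}(j+1)=\tfrac12\,[\,\pi_l(j)+\pi_l(j+1)\,].$$

The set $\mathcal O(F(q^*),E(q^*))$ is not empty, so it carries a distribution $\mu_0$ of degree $m$. For $0\le l<m$ set $\mu_{l+1}=\mu_l^{\epsilon_l}$. By Theorem 5.3, the numbers $\epsilon_0,\epsilon_1,\dots$ can be chosen in succession so that

$$p_j(\mu_l)\ \ge\ \pi_l(j)-\frac{l\,\eta}{m+1},\qquad-1\le j\le k+1,\quad 0\le l\le m.$$

The distribution $\mu_m$ has degree zero, so it is concentrated on nondegenerate problems in $\mathcal Q$. The method fails whenever $C_{k+1}$ holds. Its probability of success, averaged over $\mu_m$, is therefore at most $1-\pi_m(k+1)+\eta$, which is (5.6). Some nondegenerate problem has a probability of success no larger than this average. ∎

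**Example.** Let $\Omega=\mathbb R^n_+$ and $q^*(x)=\frac12\|x\|^2$, so that $m=n$. The construction draws a random $A$ near the identity and starts from $x=y=0$. It then visits the coordinates in random order. At each coordinate it tosses a coin and makes either the variable or its multiplier positive, by an amount much smaller than the previous ones. The method receives $b=Ax+y$. A minimization on a guessed face accounts for the perturbations up to the first wrong guess, and the resulting error conceals the smaller ones. Theorem 5.4 shows that no choice of smooth subproblems escapes this difficulty.

## 6 Algorithms

Combining the upper and lower bounds identifies the degree of degeneracy as the local cost of identification.

**Theorem 6.1** *Let $\deg(q^*)=m$, and let $\mathcal Q$ be an open neighborhood of $q^*$. The following statements hold for methods for $\mathcal Q$ with $k$ smooth subproblems.*

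1. *If the method names an optimal face with probability one for every $q\in\mathcal Q$, then $k\ge m-1$.*
2. *If it does so with probability at least $2/3$ for every $q\in\mathcal Q$, then $k\ge m/2-1$.*
3. *If $k+1\le(\frac12-\delta)m$ for some $\delta>0$, then the infimum over $\mathcal Q$ of its probability of success is at most $e^{-2\delta^2m}$.*

*If $\mathcal Q$ is sufficiently small, then a deterministic method with $k=m+1$ succeeds for every $q\in\mathcal Q$.*

**Proof.** The right side of (1.4) is less than one if $k+1<m$, and it is at most $1/2$ if $k+1<m/2$. The third statement follows from Hoeffding's inequality, and the last from Theorem 3.3. ∎

The same lower bounds apply to methods that compute $x(q)$, since the solution determines the optimal face $F(q)$.

There is also a global result. Recall that the *lineality space* of $\Omega$ is the largest subspace whose translations leave $\Omega$ invariant.

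**Theorem 6.2** *Let $m$ be the dimension of $\Omega$ minus the dimension of its lineality space. Then $m+1$ smooth subproblems suffice to solve every strictly convex problem* (1.1). *For every $\kappa>1$, the three lower bounds of Theorem 6.1 hold for the class of problems whose Hessians have condition number less than $\kappa$.*

**Proof.** Let $F$ be a minimal face of $\Omega$, so that $L(F)$ is the lineality space, and let $E=\Omega$. Then (3.2) holds for every $q$, which gives the upper bound. If $x^*\in F$ and $q^*=(I,x^*)$, then $x(q^*)=x^*$ and $y(q^*)=0$. Thus $F(q^*)=F$ and $E(q^*)=\Omega$, and Theorem 6.1 applies. ∎

Consider, in particular, the bound constrained problem

$$\min\{q(x): l\le x\le u\},$$

where $l<u$ and each variable has at least one finite bound. Here $m=n$. A deterministic method needs $n-1$ subproblems, while $n$ products with the coordinate vectors reveal the entire Hessian. In the worst case, then, arbitrary smooth minimizations save at most one step over reading $A$ column by column.

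Several familiar operations are smooth subproblems. Taking $D$ to be a point gives a product with $A$, and hence a function value and a gradient. Taking $D$ affine and $\psi$ quadratic gives a minimization on the affine hull of a face, a regularized Newton step, or a Newton step of a barrier method. These operations account for all uses of $A$ in the GPCG algorithm of Moré and Toraldo [14] without preconditioning, and also in a variant that completes each face minimization at unit cost. Taking $D=\operatorname{ri}\Omega$ and $\psi$ any positive multiple of a convex $C^2$ barrier gives an exact point on a central path. The lower bounds hold for every adaptive mixture of these operations.

We close with the limits of the result. Some smoothness of $\psi$ is essential: the exact penalty $\gamma\operatorname{dist}(\cdot,\Omega)$, with $\gamma$ large, solves all problems near $q^*$ in one step. Our proof does not cover functions that are only once differentiable, such as the quadratic penalty.

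Exactness is also essential, because one logarithmic barrier subproblem with a small parameter attains any prescribed accuracy in the objective. The problem in Theorem 5.4 depends on the method, and we have no estimate of its distance from degeneracy. The theorem requires an open set of Hessians that are accessed only through subproblems. It says nothing about a known sparsity pattern, or about arithmetic complexity when the entries of $A$ are given.

Finally, the deterministic bounds $m-1$ and $m+1$ differ by two subproblems, but the randomized bounds differ by a factor of about two. We do not know whether randomization can achieve this saving for bound constraints.
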